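# The worst-case breakdown point of dictionary-aided signal subspace estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—PCA fails below an SNR set by the T-transform of the noise spectrum. An estimator that knows the signal to be one of $e^{nR}$ candidates may do better. For a rank-one signal in unitarily invariant noise, we determine exactly the asymptotic accuracy that can be guaranteed over all such dictionaries. We assume that the noise has no outliers, that its limiting spectral density is Hölder continuous and positive on a single interval away from zero, and that the SNR is not exactly the PCA breakdown point. The answer is an explicit curve built from the boundary values of the T-transform. One procedure, with cost proportional to the dictionary size, attains it for every dictionary and every such noise. For trace ensembles, including Wishart noise with fewer sensors than snapshots, there are dictionaries on which no estimator does better. The curve lies above PCA exactly when $R$ is below a Szegő integral. For trace ensembles, the same integral gives the sharp threshold for identifying a subspace of dimension $o(n)$ in a random dictionary.**

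## I. Introduction

Nadakuditi and Benaych-Georges [1], [2] located the SNR at which PCA breaks down in unitarily invariant noise. They proposed it as a benchmark for comparing subspace methods with their competitors, in analogy with the Donoho–Tanner phase diagram [3]. Competitors such as maximum likelihood [4] use something that PCA ignores, namely that the signal belongs to a known family. The comparison therefore needs a second axis, the size of that family.

In Gaussian noise, exhaustive search is known to beat PCA for small enough families [5], [6]. Nearly orthogonal families have an all-or-nothing transition [7], and the Bayes risk is known for i.i.d. signal entries [8]. For invariant noise and i.i.d. entries there are replica predictions [9], [10], and an algorithm that is optimal among iterative methods with a fixed number of steps [11]. The exact results among these concern particular signal distributions.

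This paper treats all families at once. Under the assumptions of Section II, it gives 1) the exact worst-case accuracy for a rank-one signal as a function of the SNR and the size of the family, and 2) the threshold for exact identification at any rank $o(n)$ (see Section III). To our knowledge, the first is new even for Wishart noise. The proofs are in Section IV and examples are in Section V.

Several ideas are borrowed. Our estimator combines sequential mixture weights [13] with a leave-out argument modelled on the area theorem of coding theory [14]. Its last step is a spectral filter whose additive analogue appears in [11]. The converse uses channel resolvability [15]. The hardest dictionaries resemble the superposition codes that are extremal for the Gaussian vector channel [12].

## II. A sample covariance matrix model with a dictionary

We work over $\mathbb F=\mathbb R$ ($\beta=1$) or $\mathbb F=\mathbb C$ ($\beta=2$). In the real case, "unitary" means orthogonal. As in [1], we observe

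$$S=(I_n+P)^{1/2}X_n(I_n+P)^{1/2},\qquad P=\sum_{i=1}^r\sigma_iu_iu_i^H, \tag{1}$$

where $U=(u_1,\dots,u_r)$ is a *frame*, that is, it has orthonormal columns. Unless stated otherwise, $r=1$ and $P=\sigma uu^H$. A *dictionary* is a finite set $\mathcal A_n$ of unit vectors. An *estimator* is a possibly randomized map from $S$ to a unit vector $\widehat u$.

### A. The model & assumptions

Throughout, we assume the following.

- The probability measure $\mu$ has a density that is Hölder continuous on $\mathbb R$ and positive exactly on $(a,b)$, where $0<a<b<\infty$.
- The noise is *admissible*: $X_n\succeq0$ is unitarily invariant and independent of the signal, and its empirical eigenvalue distribution and extreme eigenvalues converge in probability to $\mu$, $a$ and $b$.
- The signal eigenvalues are known, positive, and different from $\sigma_{\rm BREAK}=1/T(b)$, where

$$T(z)=\int\frac{t}{z-t}\,d\mu(t).$$

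By the Plemelj–Privalov theorem, $T$ extends continuously from the upper half-plane to the real line. We write $T(x)$ for this boundary value.

An admissible noise is a *trace ensemble* if its density on positive definite matrices is proportional to

$$\exp\Big(-\frac{\beta n}{2}\operatorname{Tr}V_n(X)\Big), \tag{2}$$

where $V_n$ converges in $C^1$ on compact subsets of $(0,\infty)$. Wishart noise with $m$ snapshots and $n/m\to c\in(0,1)$ is an example.

Every $\mu$ as above has a trace ensemble. Take

$$V_n(x)=2\int\log|x-t|\,d\mu(t)+\operatorname{dist}(x,[a,b])^2.$$

Admissibility follows from [16, Thm. 1.1 and Prop. 2.1]. These results give the required convergence whenever $V$ is continuous, grows faster than logarithmically, and $V(x)-2\int\log|x-t|\,d\mu(t)$ is constant on $[a,b]$ and strictly larger elsewhere.

## III. Characterizing the worst-case breakdown point

Define the weight

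$$g(x)=g_\sigma(x)=\frac{|1-\sigma T(x)|^2}{1+\sigma},$$

and, for $0\le s\le1$,

$$\mathcal R(s)=\frac\beta2\int\log\big(s+(1-s)g\big)\,d\mu,\qquad
\mathcal Q(s)=1-\int\frac{1-s}{s+(1-s)g}\,d\mu. \tag{3}$$

We show in Section IV-A that $\mathcal R$ decreases strictly from

$$C(\sigma):=\frac\beta2\int\log\frac{|1-\sigma T(x)|^2}{1+\sigma}\,d\mu(x)>0 \tag{4}$$

to $0$, while $\mathcal Q$ increases strictly from the limiting squared overlap of PCA to $1$. Let $s_R$ solve $\mathcal R(s_R)=R$ when $R<C(\sigma)$, and let $s_R=0$ otherwise. Put

$$q(\sigma,R)=\mathcal Q(s_R).$$

*Theorem 3.1 (Accuracy for every dictionary and every noise):* Let $r=1$, $R\ge0$ and $\varepsilon>0$. There is a $\delta>0$ with the following property. For any dictionaries with $|\mathcal A_n|\le e^{nR}$ there are estimators, built only from $\mathcal A_n,\mu,\sigma,R$ and $\varepsilon$, such that for every admissible noise

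$$\sup_{u:\ \operatorname{dist}(u,\mathcal A_n)\le\delta}\ \mathbb P\big(|\widehat u^Hu|^2<q(\sigma,R)-\varepsilon\big)\longrightarrow0.$$

*Theorem 3.2 (No better guarantee is possible):* Let $r=1$ and $R>0$, and let the noise be any trace ensemble. There are dictionaries with $|\mathcal A_n|\le e^{nR}$ such that all estimators, even those that know the noise law, satisfy

$$\limsup_{n\to\infty}\ \min_{u\in\mathcal A_n}\mathbb E|\widehat u^Hu|^2\le q(\sigma,R).$$

Thus $q(\sigma,R)$ is the exact worst-case accuracy, both for each trace ensemble and over the class of all admissible noises. The monotonicity of $\mathcal R$ and $\mathcal Q$ then gives the phase diagram.

*Corollary 3.3 (Breakdown):* The worst-case accuracy exceeds that of PCA if and only if $R<C(\sigma)$. It is zero if and only if $\sigma<\sigma_{\rm BREAK}$ and $R\ge C(\sigma)$.

### A. Extension to Exact Identification at Higher Rank

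*Theorem 3.4 (Identification threshold):* Let $1\le r=o(n)$, let the $\sigma_i$ lie in a fixed finite set, and put $C_n=n\sum_{i=1}^rC(\sigma_i)$. Suppose that $U$ is drawn uniformly from a known list of $M$ frames. Fix $\varepsilon>0$.

a) Suppose that the frames are independent and Haar distributed and that $\log M\le(1-\varepsilon)C_n$. For every admissible noise, with probability tending to one, $U$ is the unique frame $U'$ in the list that minimizes

$$\sum_{i=1}^r{u_i'}^Hg_{\sigma_i}(S)\,u_i'. \tag{5}$$

b) Suppose that the noise is a trace ensemble and that $\log M\ge(1+\varepsilon)C_n$. For every list and every decision rule, the probability of finding the index of $U$ tends to zero.

Criterion (5) is the MUSIC null spectrum, with the noise-subspace projector replaced by the weight $g$.

### B. Connection with Szegő Integrals

Let $\nu_\sigma$ be the limiting spectral measure of $S$ in the direction $u$. We will see that $g=d\mu/d\nu_\sigma$, so that

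$$C(\sigma)=\tfrac\beta2D(\mu\|\nu_\sigma),$$

where $D$ is relative entropy. Entropies of this type occur in Szegő's theorem, in sum rules [18], and in large deviations of spectral weights [19]. PCA succeeds when $g$ has a real zero. The value of a dictionary is governed instead by the geometric mean of $g$ over the noise spectrum.

## IV. Derivation of the Worst-Case Breakdown Point

We write $\mu(f)=\int f\,d\mu$, $\|\cdot\|$ for the operator norm, and $\Pi_Y$ for the projection onto a subspace $Y$. A standard Gaussian scalar over $\mathbb F$ has second absolute moment one.

### A. Overlaps and Likelihoods

We use a standard consequence of concentration and a net argument.

**(F)** Let $k=o(N)$. Let $A$ be $N\times N$ and Hermitian, and let $B$ be $N\times k$, both deterministic with bounded norm. Let $G$ be $N\times k$, either a Haar frame or with independent $\mathcal N(0,1/N)$ entries. For each $t>0$, outside an event of exponentially small probability,

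$$\|G^HAG-N^{-1}(\operatorname{Tr}A)I_k\|+\|G^HB\|\le t.$$

The first lemma is the resolvent calculation of [2], applied to the whole spectrum.

*Lemma 4.1:* There is a probability measure $\nu_\sigma$ with T-transform $(1+\sigma)T/(1-\sigma T)$. Let $P=W\Delta W^H$, where $W$ is a frame with $o(n)$ columns and $\Delta=\operatorname{diag}(\sigma_i)$ has entries in a fixed finite set, which here may include $0$. Then the eigenvalue distribution of $S$ converges to $\mu$, and for continuous $f$,

$$\|W^Hf(S)W-\operatorname{diag}(\nu_{\sigma_i}(f))\|\longrightarrow0,$$

both in probability.

*Proof:* The matrix $S$ has the eigenvalues of $X_n+X_n^{1/2}PX_n^{1/2}$, so interlacing gives the convergence to $\mu$. Put $\mathbf T=W^HX_n(z-X_n)^{-1}W$. For large $|z|$, a Neumann series gives

$$W^HS(z-S)^{-1}W=(I+\Delta)^{1/2}\,\mathbf T(I-\Delta\mathbf T)^{-1}(I+\Delta)^{1/2}.$$

By (F), $\|W^HX_n^lW-\mu(x^l)I\|\to0$ for each $l$. Comparing powers of $1/z$ identifies the limit of $W^HS^lW$. The limiting diagonal entries are limits of moments of probability measures on a bounded interval, so they define $\nu_{\sigma_i}$. Polynomial approximation finishes the proof. ∎

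Write $\nu=\nu_\sigma$. The function $T$ is negative on $(-\infty,a]$, non-real on $(a,b)$, and decreases to zero on $[b,\infty)$. Hence $g$ has no zero if $\sigma<\sigma_{\rm BREAK}$, and otherwise has the single zero $\rho=T^{-1}(1/\sigma)>b$. Stieltjes inversion gives

$$\nu=g^{-1}\mu+q_0\delta_\rho,\qquad
q_0=-\frac{1+\sigma}{\sigma^2\rho\,T'(\rho)}, \tag{6}$$

with $q_0=0$ below $\sigma_{\rm BREAK}$. In particular, $\mu=g\nu$.

At most one eigenvalue of $S$ exceeds $\|X_n\|$, so Lemma 4.1 shows that $q_0$ is the limiting squared overlap of PCA. This agrees with [17] for Wishart noise; the display in [1, Sec. III-A] lacks a factor $\sigma\rho$ in its denominator.

By (6), $\mathcal Q(0)=q_0$, and for $s>0$,

$$\mathcal Q(s)=\nu\Big(\frac{s}{s+(1-s)g}\Big),$$

which is strictly increasing. The mean of $\nu$ is $1+\sigma$ times that of $\mu$, so $g$ is not $\mu$-a.e. equal to one. Hence $\mathcal R$ is strictly concave. Since $\mathcal R'(0)=-\beta q_0/2\le0$, it decreases strictly to $\mathcal R(1)=0$.

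For a trace ensemble, let $p(S\mid U)$ denote the density of $S$.

*Lemma 4.2:* Fix $\eta>0$ and a compact interval in $(0,\infty)$ containing the spectrum of $S$. There are $l_0$ and $\tau>0$ such that, for large $n$ and all frames $U,U'$,

$$\max_{l\le l_0}\|U^HS^lU-{U'}^HS^lU'\|\le\tau
\quad\Longrightarrow\quad
\Big|\log\frac{p(S\mid U)}{p(S\mid U')}\Big|\le\eta nr.$$

*Proof:* The Jacobian of (1) does not depend on $U$. So it suffices to control $\operatorname{Tr}V_n(X_U)-\operatorname{Tr}V_n(S)$, where $X_U=(I+P)^{-1/2}S(I+P)^{-1/2}$.

Let $E=\operatorname{diag}(\sigma_i/(1+\sigma_i))$. The matrix $X_U$ has the eigenvalues of $S-S^{1/2}UEU^HS^{1/2}$. These and the eigenvalues of $S$ lie in a fixed compact interval $J\subset(0,\infty)$. By interlacing,

$$|\operatorname{Tr}f(X_U)-\operatorname{Tr}f(S)|\le r\int_J|f'|.$$

We may therefore replace $V_n$ by a fixed polynomial, at the cost of an arbitrarily small multiple of $r$. For a monomial, $\operatorname{Tr}(S-SUEU^H)^l-\operatorname{Tr}S^l$ is a finite sum of traces of $r\times r$ products of $E$ and the matrices $U^HS^jU$, $j\le l$. It changes by $O(\tau r)$ when $U$ is replaced by $U'$. ∎

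### B. An Estimator for Every Dictionary

We prove Theorem 3.1. If $R\ge C(\sigma)$ we use PCA, so assume that $R<C(\sigma)$. We may also assume that $\varepsilon<q(\sigma,R)$.

The estimator splits the eigenspaces of $S$ into batches. For each batch, it uses the dictionary and the other batches to predict the component of $u$ in that batch. It then filters this prediction using the batch itself.

**Step 1: Constants.** Fix $0<s<s_R$ with $\mathcal Q(s)>q(\sigma,R)-\varepsilon/2$. Then $\mathcal R(s)>R$.

Partition $\mathbb R$ into finitely many cells $I_j$, each a finite union of intervals whose endpoints are not atoms of $\nu$. Write

$$\mu_j=\mu(I_j),\qquad \nu_j=\nu(I_j),\qquad m_j(p)=p\nu_j+(1-p)\mu_j.$$

We can arrange that all $\mu_j$ and $\nu_j$ are positive and that

$$\frac\beta2\sum_j\mu_j\log\frac{m_j(s)}{\nu_j}>R,\qquad
Q_*(s):=\sum_j\frac{s\nu_j^2}{m_j(s)}>q(\sigma,R)-\frac\varepsilon2. \tag{7}$$

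Indeed, $g=d\mu/d\nu$ is continuous, so for short intervals these sums approximate $\mathcal R(s)$ and $\mathcal Q(s)$. Merge the $\nu$-null cells into any other cell. If the atom $\rho$ is present, transfer a very short subinterval of $(a,b)$ to its cell, which changes the sums arbitrarily little.

Put $\phi_j=\nu_j/\mu_j$ and

$$\kappa_j(p)=\frac\beta2\Big[p(\phi_j-1)-\log\big(1+p(\phi_j-1)\big)\Big].$$

This is the relative entropy of $\mathcal N(0,1+p(\phi_j-1))$ from $\mathcal N(0,1)$, and it is nondecreasing on $[0,1]$. The first sum in (7) equals $\sum_j\mu_j(\kappa_j(1)-\kappa_j(s))$. Choose an integer $L>4/\varepsilon$ and $\eta>0$ with

$$(1-2/L)\sum_j\mu_j\big(\kappa_j(1)-\kappa_j(s)\big)>R+4\eta. \tag{8}$$

Let $G$ be a standard Gaussian scalar. Truncating and normalizing the likelihood ratio of $\mathcal N(0,\phi_j)$ to $\mathcal N(0,1)$ gives Lipschitz functions $\psi_j$, bounded above and away from zero, with

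$$\mathbb E\psi_j(G)=1,\qquad \mathbb E\log\psi_j(\sqrt{\phi_j}\,G)>\kappa_j(1)-\eta. \tag{9}$$

**Step 2: A random basis.** Draw a uniform orthonormal basis of the range of each $\mathbf 1_{I_j}(S)$, and give its vectors the label $j$. Divide the vectors of each label as evenly as possible among batches $0,\dots,L-1$. Let $\Pi_{ij}$ project onto the vectors of label $j$ in batch $i$, and put $\Pi_i=\sum_j\Pi_{ij}$.

For the analysis, condition on the ranks of the $\mathbf 1_{I_j}(S)$ and on the energies $\|\mathbf 1_{I_j}(S)u\|^2$. By Lemma 4.1, we may treat these as deterministic and equal to $n(\mu_j+o(1))$ and $\nu_j+o(1)$.

Let $w$ be the coordinate vector of $u$ in the new basis. Its blocks of different labels are independent and uniform on spheres, so

$$\|\Pi_{ij}u\|^2=\nu_j/L+o_P(1). \tag{10}$$

The law of $S$ is invariant under unitary maps fixing $u$. Hence, given $w$, the basis is uniform among those in which $u$ has coordinates $w$.

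*Lemma 4.3:* Reveal the basis vectors in a prescribed set of positions. Suppose that the others span a space $W$ of dimension $N\ge n/(2L)$, and let $\bar u$ be the normalized projection of $u$ onto $W$. Let $Y\subset W$ have dimension $O(\log n)$ and be determined by the revealed vectors and independent randomness. Let $\Pi$ project onto a prescribed subset of the unrevealed vectors, and put $\theta=\operatorname{rank}\Pi/N$. Then, uniformly over unit $y,y'\in Y+\mathbb F\bar u$,

$$y^H\Pi y'=\theta\,y^Hy'+(\bar u^H\Pi\bar u-\theta)\,y^H\bar u\bar u^Hy'+o_P(1).$$

The error exceeds any fixed tolerance only with exponentially small probability.

*Proof:* Given the revealed vectors, the law of $\Pi$ is invariant under the unitary group of $W\cap\bar u^\perp$. Apply (F) to the compression of $\Pi$ to that space and to the component of $\Pi\bar u$ in it. ∎

**Step 3: Sequential weights.** Make one run for each $i=1,\dots,L-1$. List the vectors outside batches $0$ and $i$ as $e_1,\dots,e_K$, so that $K=(1-2/L)n+O(1)$. Interleave the labels so that, uniformly in $k$, label $j$ occurs $\mu_jk+o(n)$ times among the first $k$.

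At time $k$, let $W_k=\{e_1,\dots,e_k\}^\perp$ and $N=n-k$, and let $j=j(k)$ be the label of $e_{k+1}$. For a unit vector $v$, let $v_k$ be its normalized projection onto $W_k$, chosen arbitrarily if that projection vanishes. Define

$$\Lambda_0(v)=1,\qquad \Lambda_{k+1}(v)=\Lambda_k(v)\,\psi_j(\sqrt N\,v_k^He_{k+1}),$$

$$Z_k=\sum_{v\in\mathcal A_n}\Lambda_k(v),\qquad
H_k=\frac1{Z_k}\sum_{v\in\mathcal A_n}\Lambda_k(v)\,v_kv_k^H.$$

Let $E_k\subset W_k$ be spanned by $d$ leading eigenvectors of $H_k$, and put $p_k=\|\Pi_{E_k}u_k\|^2$.

The key point is that $Z_k$ must grow quickly, because the dictionary contains a word near $u$. It can only do so while $E_k$ overlaps $u_k$.

*Lemma 4.4:* For a large enough constant $d$ and small enough $\delta$, there is a $c_1>0$ such that, with probability tending to one, $p_k>s$ for at least $c_1n$ values of $k<K$.

*Proof:* Let $\mathcal F_k$ be generated by $e_1,\dots,e_k$. By the law of large numbers, with probability tending to one, the energy of $u$ on the unused vectors of each label $j$ is $\nu_jN/n+o(1)$, simultaneously for all $k\le K$. At time $k$ we work on the $\mathcal F_k$-measurable event that this holds.

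The revealed vectors depend on $w$ only through the corresponding coordinates. Given $\mathcal F_k$, the next coordinate of $w$ is therefore a coordinate of a uniform point on a sphere in dimension $\mu_jN+o(n)$. It follows that

$$e_{k+1}=\alpha u_k+\sqrt{1-|\alpha|^2}\,\xi,$$

where $\xi$ is uniform on the unit sphere of $W_k\cap u_k^\perp$ and independent of $\alpha$. Moreover, $\sqrt N\alpha$ converges to $\mathcal N(0,\phi_j)$, together with its second moment, uniformly in $k$.

Replace $\sqrt N\alpha$ by a coupled Gaussian, and give $\xi$ the length of an independent standard Gaussian vector. This produces $x\sim\mathcal N(0,I+(\phi_j-1)u_ku_k^H)$ on $W_k$ with

$$\sup_{\|v\|=1}\mathbb E\big[\,|v^H(\sqrt Ne_{k+1}-x)|\ \big|\ \mathcal F_k\big]=o(1). \tag{11}$$

By (9) and (11), for large $n$,

$$\mathbb E\big[\log(\Lambda_{k+1}(u)/\Lambda_k(u))\mid\mathcal F_k\big]\ge\kappa_j(1)-\eta. \tag{12}$$

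Next, $Z_{k+1}/Z_k=F(\sqrt Ne_{k+1})$, where

$$F(x)=Z_k^{-1}\sum_{v\in\mathcal A_n}\Lambda_k(v)\,\psi_j(v_k^Hx).$$

The function $F$ is bounded above and away from zero. By Cauchy–Schwarz,

$$|F(x+\zeta)-F(x)|\le\operatorname{Lip}(\psi_j)\,(\zeta^HH_k\zeta)^{1/2}.$$

Since $\operatorname{Tr}H_k=1$, the function $F$ is $O(d^{-1/2})$-Lipschitz in directions orthogonal to $E_k$.

Decompose $x=x_E+x'+x''$ along $E_k$, the span of $u_k-\Pi_{E_k}u_k$, and the remaining directions. The vector $x''$ is standard Gaussian and independent of $(x_E,x')$. Replacing $x'$ by an independent standard Gaussian on the same line changes $F$ by $O(d^{-1/2})$ in mean.

Let $\bar F(x_E)$ be the average of $F$ over a standard Gaussian component orthogonal to $E_k$. The Gaussian Poincaré inequality now gives

$$\mathbb E|F(x)-\bar F(x_E)|=O(d^{-1/2}).$$

By (9), $\bar F$ has mean one under the standard Gaussian law on $E_k$. The law of $x_E$ has relative entropy $\kappa_j(p_k)$ from that law. Gibbs' inequality gives $\mathbb E\log\bar F(x_E)\le\kappa_j(p_k)$. Together with (11), for large $d$ and $n$,

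$$\mathbb E\big[\log(Z_{k+1}/Z_k)\mid\mathcal F_k\big]\le\kappa_j(p_k)+\eta. \tag{13}$$

Let $v\in\mathcal A_n$ satisfy $\|u-v\|\le\delta$. Since $\|\Pi_{W_k}u\|^2\ge1/L$, for small $\delta$ we have

$$|(u_k-v_k)^He_{k+1}|=O\big(|(u-v)^He_{k+1}|+\delta|u^He_{k+1}|\big).$$

Summing by Cauchy–Schwarz gives $|\log\Lambda_K(u)-\log\Lambda_K(v)|=O(\delta n)$. Choose $\delta$ so that this is at most $\eta n$. Then $\log Z_K\ge\log\Lambda_K(u)-\eta n$, while $\log Z_0\le nR$.

The increments in (12) and (13) are bounded, so Azuma's inequality yields

$$\sum_{k<K}\big(\kappa_{j(k)}(1)-\kappa_{j(k)}(p_k)\big)\le n(R+3\eta)+o_P(n).$$

Comparing with (8), we obtain

$$\sum_{k<K}\big(\kappa_{j(k)}(p_k)-\kappa_{j(k)}(s)\big)\ge\eta n-o_P(n).$$

The terms are bounded, and they are positive only when $p_k>s$. ∎

**Step 4: Predictions.** In run $i$, draw $\lceil\log n\rceil$ times $k<K$ independently and uniformly. Let $Y_i$ be the sum of the corresponding spaces $(\Pi_0+\Pi_i)E_k$. It is determined by the vectors outside batches $0$ and $i$ and by the drawn times.

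With probability tending to one, some drawn time has $p_k>s$. Apply Lemma 4.3 at that time with $\Pi=\Pi_0+\Pi_i$; a union bound over $k$ permits this. Here $u_k^H\Pi u_k=\theta+o_P(1)$, so $\Pi$ asymptotically preserves angles on $E_k+\mathbb Fu_k$. Also $\|\Pi u\|^2=2/L+o_P(1)$. Therefore

$$y_i:=\Pi_{Y_i}u\quad\text{satisfies}\quad
s-o_P(1)\le p^{(i)}:=\tfrac L2\|y_i\|^2\le1+o_P(1). \tag{14}$$

**Step 5: Calibration.** Batch $0$ lets us compute all the $y_i$ up to one common phase. The space $Y=\sum_i\Pi_0Y_i$ is determined without using the individual vectors of batch $0$.

By (7), the vectors $(\mu_j)$ and $(\nu_j)$ differ. So there are real numbers $f_j$ with $\sum_j\mu_jf_j=0$ and $\sum_j\nu_jf_j=1$. Lemma 4.3, with only batch $0$ unrevealed, gives

$$\Big\|\frac1L\Pi_Y\Big(\sum_jf_j\Pi_{0j}\Big)\Pi_Y-\Pi_Yuu^H\Pi_Y\Big\|=o_P(1).$$

The leading eigenpair of the first matrix yields $\widehat y=\omega\Pi_Yu+o_P(1)$ for some scalar $\omega$ with $|\omega|=1$.

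Lemma 4.3 at the end of run $i$ gives $y^Hu=2y^H\Pi_0u+o_P(1)$, uniformly over unit $y\in Y_i$. Since $\Pi_0y\in Y\subset\operatorname{range}\Pi_0$, we have $y^H\Pi_0u=y^H\Pi_Yu$. Hence

$$\widehat y_i:=2\Pi_{Y_i}\widehat y=\omega y_i+o_P(1),\qquad
\widehat p_i:=\min\big(1,\tfrac L2\|\widehat y_i\|^2\big)=p^{(i)}+o_P(1).$$

**Step 6: Filtering.** Output $\widehat u=z/\|z\|$, where

$$z=\sum_{i=1}^{L-1}\sum_j\frac{\nu_j}{m_j(\widehat p_i)}\,\Pi_{ij}\widehat y_i.$$

By (10) and Lemma 4.3 at the end of run $i$, with $p=p^{(i)}$,

$$y_i^H\Pi_{ij}y_i=\frac{p\,m_j(p)}L+o_P(1),\qquad
u^H\Pi_{ij}y_i=\frac{p\,\nu_j}L+o_P(1).$$

Both $\|z\|^2$ and $|u^Hz|$ therefore equal $L^{-1}\sum_iQ_*(p^{(i)})+o_P(1)$. Since $Q_*$ is increasing, (14) gives

$$|\widehat u^Hu|^2\ge(1-1/L)\,Q_*(s)-o_P(1).$$

By (7) and the choice of $L$, the main term exceeds $q(\sigma,R)-3\varepsilon/4$. All the estimates are uniform in $u$ and in the dictionary. This proves Theorem 3.1. ∎

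### C. The Hardest Dictionaries

We prove Theorem 3.2. Fix $s\in(s_R,1)$, so that $\mathcal R(s)<R$. It suffices to obtain the bound $\mathcal Q(s)$, since we may then let $s$ decrease slowly to $s_R$ with $n$.

Fix a unit vector $y$. Let $\gamma$ be the law of $\sqrt s\,y+\sqrt{1-s}\,\xi$, where $\xi$ is uniform on the unit sphere of $y^\perp$. The dictionary will be a sample from $\gamma$.

First let $u\sim\gamma$, with no dictionary. The posterior density of $u$ with respect to $\gamma$ is

$$\ell(S,v)=\frac{p(S\mid v)}{\int p(S\mid v')\,d\gamma(v')}.$$

**Step 1: A Gaussian comparison.** Put $h=1/(s+(1-s)g)$. By Lemma 4.1, applied to the span of $u$ and $y$,

$$y^Hf(S)y\longrightarrow s\nu(f)+(1-s)\mu(f)=\nu(f/h). \tag{15}$$

Given $S$, define $\bar z=\sqrt s\,h(S)y$ and

$$\mathbb G_0=\mathcal N\Big(\sqrt s\,y,\frac{1-s}nI\Big),\qquad
\mathbb G_1=\mathcal N\Big(\bar z,\frac{1-s}nh(S)\Big).$$

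Their linear terms cancel in the density ratio, leaving

$$\frac{d\mathbb G_0}{d\mathbb G_1}(z)=\mathcal Z\exp\Big(\frac{\beta n}2z^H(g(S)-I)z\Big). \tag{16}$$

By (15), the constant satisfies

$$\log\mathcal Z=\frac\beta2\log\det h(S)+\frac{\beta ns}{2(1-s)}y^H(h(S)-I)y=-n\mathcal R(s)+o_P(n).$$

Also $\|\bar z\|^2\to s\nu(h)=\mathcal Q(s)$. Under $\mathbb G_1$, (F) and (15) give

$$y^Hz\to\sqrt s,\qquad z^Hf(S)z\to s\nu(fh)+(1-s)\mu(fh)=\nu(f). \tag{17}$$

Let $z^\perp$ be the component of $z$ orthogonal to $y$, and put $v(z)=\sqrt s\,y+\sqrt{1-s}\,z^\perp/\|z^\perp\|$. Under both Gaussian laws, $\|z-v(z)\|\to0$. Under $\mathbb G_0$, the vector $v(z)$ has law $\gamma$ and is independent of $\|z-v(z)\|$.

**Step 2: The posterior is spread out.** Take $l_0$ and $\tau$ from Lemma 4.2. By (17), with $\mathbb G_1$-probability tending to one, the first $l_0$ spectral moments of $v(z)$ are within $\tau$ of those of $u$. In addition, $z^H(g(S)-I)z\to\nu(g)-1=0$.

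By (16), the set of vectors with such moments has $\gamma$-measure at least $e^{-n\mathcal R(s)-o_P(n)}$. Since $\eta$ in Lemma 4.2 is arbitrary,

$$\log\ell(S,u)\le n\mathcal R(s)+o_P(n). \tag{18}$$

**Step 3: Estimation without the dictionary.** Let $\widehat u$ be any unit-vector-valued function of $S$. For $0<\tau<t/2$, put

$$A=\big\{v:\ \|v\|=1,\ |v^H(g(S)-I)v|\le\tau,\ |\widehat u^H(v-\bar z)|>t\big\}.$$

For large $n$, Step 1 gives

$$\gamma(A)\le2\,\mathbb G_0\big(v(z)\in A,\ \|z-v(z)\|\le\tau\big)
\le2\mathcal Ze^{O(\tau n)}\,\mathbb G_1\big(|\widehat u^H(z-\bar z)|>t/2\big).$$

The last probability is a Gaussian tail with variance $O(1/n)$. For small $\tau$ we thus have $\gamma(A)\le\mathcal Ze^{-c_2n}$, with $c_2>0$. Together with (18), this gives $\mathbb P(u\in A)\to0$.

By Lemma 4.1, $u^H(g(S)-I)u\to0$. Hence $|\widehat u^Hu|\le\|\bar z\|+o_P(1)$. Taking $\widehat u$ to be a leading eigenvector of $\bar H=\mathbb E[uu^H\mid S]$, we conclude that

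$$\mathbb E\|\bar H\|\le\mathcal Q(s)+o(1). \tag{19}$$

**Step 4: The dictionary does not help.** Draw $M=\lfloor e^{nR}\rfloor$ independent words $v^1,\dots,v^M$ from $\gamma$, and let $u$ be the word with a uniformly chosen index. Given $S$ and the words, the posterior mean of $uu^H$ is $B/\operatorname{Tr}B$, where

$$B=\frac1M\sum_{k=1}^M\ell(S,v^k)\,v^k(v^k)^H.$$

Put $t_n=e^{n(R+\mathcal R(s))/2}$. By (18), the term of the true word has norm at most $t_n/M\to0$, with probability tending to one.

The other words are independent of $S$. Those with $\ell>t_n$ contribute to $B$ at most

$$\mathbb E\int\ell\,\mathbf 1\{\ell>t_n\}\,d\gamma=\mathbb P\big(\ell(S,u)>t_n\big)\longrightarrow0$$

in expected norm. The same bound holds for the corresponding part of $\bar H=\int\ell\,vv^Hd\gamma$. The remaining terms of $B$ have total conditional variance at most $t_n/M$ in Frobenius norm, and so does their trace.

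Thus $\|B-\bar H\|\to0$ and $\operatorname{Tr}B\to1$ in probability. The best mean squared overlap, $\mathbb E\|B/\operatorname{Tr}B\|$, is then at most $\mathcal Q(s)+o(1)$ by (19). Some realization of the words does no better than this average, and a minimum over its words is at most their mean. This proves Theorem 3.2. ∎

### D. The Identification Threshold

We prove Theorem 3.4. Write $g_i=g_{\sigma_i}$ and $\nu_i=\nu_{\sigma_i}$. Fix a small $\eta>0$ and put $A_i=g_i(S)+\eta I$. Note that $C_n$ is of order $nr$. The volume estimates below are related to the spherical integrals studied in [20].

*Part a).* For a positive definite $d\times d$ matrix $A$ and a uniform unit vector $v$, a Gaussian integral in polar coordinates gives

$$\mathbb E(v^HAv)^{-\beta d/2}=(\det A)^{-\beta/2}.$$

Apply this successively to the columns of a Haar frame $U'$ independent of $S$. Restricting $A_i$ to the complement of the earlier columns changes its log-determinant by $O(r)$, by interlacing. Replacing $d$ by $n$ in the exponent costs a further factor $e^{O(r)}$. By Lemma 4.1,

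$$\mathbb E\Big[\prod_i({u_i'}^HA_iu_i')^{-\beta n/2}\ \Big|\ S\Big]\le e^{-C_n+o_P(nr)}.$$

By the arithmetic–geometric mean inequality and Markov's inequality, criterion (5) at a false frame is at most $r(1+\eta)$ with conditional probability at most

$$\exp\big(-C_n+\beta\eta nr+o_P(nr)\big).$$

At the true frame, the criterion is $r(1+o_P(1))$, because $\nu_i(g_i)=1$. A union bound with small $\eta$ proves a).

*Part b).* Given $S$ and $U$, let $G$ be an $n\times r$ matrix with independent $\mathcal N(0,1/n)$ entries. Let $Z$ have columns

$$z_i=A_i^{-1/2}(\sqrt\eta\,u_i+G_i).$$

Apply Lemma 4.1 and (F) to the finitely many groups of equal $\sigma_i$. Since $\eta\nu_i+\mu=(\eta+g_i)\nu_i$, we obtain

$$\|Z^Hf(S)Z-\operatorname{diag}(\nu_i(f))\|\to0$$

for each continuous $f$. So the event $\mathcal E$ that $U'=Z(Z^HZ)^{-1/2}$ satisfies the hypothesis of Lemma 4.2 has probability tending to one.

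The relative entropy of the law of $Z$ from that of $G$ is

$$\mathcal D=\frac\beta2\sum_i\Big[n\eta\,u_i^HA_i^{-1}u_i+\operatorname{Tr}A_i^{-1}-n+\log\det A_i\Big]
=\frac{\beta n}2\sum_i\mu\big(\log(g_i+\eta)\big)+o_P(nr).$$

The frame $G(G^HG)^{-1/2}$ is Haar distributed. By the data processing inequality, the frames satisfying the hypothesis of Lemma 4.2 have Haar measure at least $\exp(-(\mathcal D+\log2)/\mathbb P(\mathcal E))$.

Let $\bar p(S)$ be the Haar average of $p(S\mid U')$. Taking $\eta$ small, Lemma 4.2 shows that, with probability tending to one,

$$p(S\mid U)\le e^{(1+\varepsilon/2)C_n}\,\bar p(S).$$

By invariance, this probability does not depend on $U$. Decision regions are disjoint and $\bar p$ is a probability density. Every rule therefore succeeds with probability at most $o(1)+e^{(1+\varepsilon/2)C_n}/M$, which tends to zero. ∎

## V. Applications and Extensions

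**Wishart noise.** Let $n/m\to c\in(0,1)$. On the support of $\mu$, put $x=1+c+2\sqrt c\cos\theta$, so that $T(x)=c^{-1/2}e^{-i\theta}$. The integral of $\cos k\theta$ against $\mu$ is $-\sqrt c/2$ for $k=1$ and $(c-1)(-\sqrt c)^{k-2}/2$ for $k\ge2$. Expanding the logarithm in (4) gives

$$\frac2\beta C(\sigma)=
\begin{cases}
\dfrac{\sigma-\log(1+\sigma)}c,&\sigma<\sqrt c,\\[2ex]
\log\dfrac{\sigma^2}{c(1+\sigma)}+\dfrac1\sigma-\dfrac{1-c}c\log\Big(1+\dfrac c\sigma\Big),&\sigma>\sqrt c.
\end{cases}$$

The first branch matches the known condition for detection by exhaustive search [5]. For example, take complex data with $c=1/2$ and $R=0.02$. Every dictionary then allows a positive overlap above $\sigma\approx0.148$, about 6.8 dB below the PCA breakdown point. At any smaller $\sigma$, some dictionary allows none.

**Weak signals.** Below $\sigma_{\rm BREAK}$ we have $\mu(1/g)=1$, so $C(\sigma)=\frac\beta2\mu(\log g+1/g-1)$. Expanding in $\sigma$ gives

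$$C(\sigma)=\frac\beta4\mathcal J\sigma^2+O(\sigma^3),\qquad
\mathcal J=\int(1+2\operatorname{Re}T)^2\,d\mu.$$

As $R\to0$, a positive worst-case accuracy therefore first appears at $\sigma\sim\sqrt{4R/(\beta\mathcal J)}$.

**Continuous families.** The tolerance $\delta$ in Theorem 3.1 lets us replace a continuous family by a net. A family with covering numbers $e^{o(n)}$ at each fixed radius can thus be estimated consistently at every fixed SNR allowed in Section II, in every admissible noise. This includes the steering vectors of a uniform line array and the $o(n)$-sparse unit vectors.

**Limitations.** The estimator of Section IV-B visits every word, so we make no polynomial-time claim for exponentially large dictionaries. A particular dictionary may allow more than the worst-case accuracy, as Theorem 3.4a) shows, and so may a noise that is not a trace ensemble. We have determined the full accuracy curve only for $r=1$.

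## VI. Conclusion

Under the assumptions of Section II, the pair (3) gives the exact worst-case value of knowing that a rank-one signal is one of $e^{nR}$ possibilities. The curve runs from perfect recovery at $R=0$ to the PCA overlap at $R=C(\sigma)$, beyond which PCA cannot be improved in the worst case. The resulting phase diagram depends on the noise only through its limiting spectrum. The T-transform at the edge of that spectrum locates the breakdown of PCA, and its values inside the spectrum determine how much better any method can be guaranteed to do.
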